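# POLYHEDRAL FRICTION CONES AND SPURIOUS LOCAL MINIMA IN THREE-DIMENSIONAL CONTACT SHAPE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of replacing the Coulomb friction cone by a pyramid in discretized three-dimensional (3D) contact shape optimization. The mesh is fixed, the coefficient of friction is small, and we work near interior designs at which every node has a stable contact status. As the pyramids tend to the cone, the displacements converge, but their shape derivatives converge in $L^2$ only if the slip directions do not depend on the design. We then consider regular pyramids with $N$ faces, $d$ design variables, and $s\ge d$ sliding nodes, under nondegeneracy conditions which hold for almost all affine perturbations of the load and the cost. Each stationary point of the true cost among these designs, even a maximizer, has a fixed neighborhood in which the local minimizers of the approximate cost become dense. Their number is asymptotic to an explicit positive multiple of $N^d$. If such a point is the unique global minimizer, the optimal value is underestimated by an explicit term of order $1/N$, and the global minimizers converge at the rate $N^{-s/(2s-d)+o(1)}$. This exponent is sharp for almost all orientations of the pyramids and most $N$.

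**Key words.** shape optimization, contact problems, Coulomb friction, polyhedral approximation, spurious local minima, determinantal measures

**AMS subject classifications.** 49Q10, 74M10, 90C31, 90C33

## 1. Introduction and preliminaries.

In 3D contact mechanics the friction cone is often replaced by a pyramid, because the contact problem then becomes a linear complementarity problem [6, 12]. The resulting anisotropy is a known source of error in the slip directions (see, e.g., [10]). It can be made as small as desired by adding faces, so for a single contact problem the replacement is harmless.

Beremlijski, Haslinger, Kočvara, Kučera, and Outrata [2] optimize the shape of a 3D elastic body in contact with Coulomb friction. They remark that their earlier two-dimensional technique [1] would carry over if the cone were approximated by a polyhedral one. They choose instead to keep the Lorentz cone, at the price of a more involved generalized differential calculus. This line of work has been continued, again with the exact cone, by Gfrerer, Kočvara, and Outrata [5]. We ask what the other choice would have produced: *do the sensitivities and the locally optimal shapes of the pyramidal problems approximate those of the true problem?*

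In general they do not, and the failure can be described exactly. We assume throughout that the mesh is fixed and the friction is small. We work near interior designs at which each node is strictly open, sticking, or sliding. Let $d$ be the number of design variables and $s$ the number of sliding nodes.

- For *any* sequence of pyramids tending to the cone, the mean square error of the shape derivative of the displacement stays comparable to the curvature energy of the cone (Theorem 4.1).
- For regular pyramids with $N$ faces, and under a nonresonance condition, the gradient of the cost converges in distribution. The limit is governed by a determinantal measure on the sliding nodes, and its mean is the true gradient (Theorem 4.2).
- For $s\ge d$, under nonresonance and general position assumptions, the local minimizers fill open sets which do not shrink as $N\to\infty$. There are $\mathrm{const}\cdot N^d(1+o(1))$ of them, with an explicit constant (Theorems 5.1 and 5.2).
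- If the true global minimizer is unique and nondegenerate, $s\ge d$, and a Diophantine condition holds, then the global minimizers converge with the exponent $s/(2s-d)$, which is in general sharp (Theorem 5.4).

The regime $s\geq d$ is a natural one: the examples in [2] have 32 design variables and several hundred contact nodes.

The closest phenomenon known to us concerns time discretization. Stewart and Anitescu [11] showed that differentiating a time-stepping scheme for a discontinuous differential equation gives gradient errors which do not vanish with the step size. The associated artificial local minima are discussed in [9]. There the error arises because a genuine discontinuity is not located accurately. Here the true cost is smooth, no time is involved, and the elastic coupling of the nodes determines the answer. We are not aware of an earlier analysis of this situation.

Some of our tools have precedents. Periodic tilings by parallelepipeds whose volumes are the terms of a determinant expansion appear in [8, 4]. The mean value identity in Theorem 4.2 is akin to the representation of a least squares solution as a determinant-weighted average of basic solutions. For determinantal measures we refer to [7]. The count in Theorem 5.2 is of Kac–Rice type, and Lemma 5.3 is a standard estimate of ergodization times; cf. [3].

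The paper is organized as follows. Section 2 formulates the problems. Section 3 derives an expansion of the pyramidal state mapping, and section 4 is devoted to its derivatives. Local and global minimizers are studied in section 5. In section 6 we show that the nondegeneracy conditions are generic and give an example.

We use the following notation. $\mathbb B$ is the closed unit disc, $e(\theta)=(\cos\theta,\sin\theta)$, $e^\perp(\theta)=(-\sin\theta,\cos\theta)$, and $\mathbb T^s=\mathbb R^s/\mathbb Z^s$. The Euclidean norm is $|\cdot|$, and $\|v\|_A^2=\langle Av,v\rangle$. $E$ is the identity matrix, $E_I$ is the diagonal projection onto the coordinates in $I$, and $\mathbf 1=(1,\dots,1)$. Scalar functions act on vectors componentwise. The positive constants $c,C$ may change from line to line and never depend on the pyramids.

## 2. Setting of the problem.

We start from the algebraic model [2, (3.17)], in which all nodes except the $p$ contact nodes have been eliminated. The designs $\alpha$ belong to a compact convex set $\mathcal U\subset\mathbb R^d$ with nonempty interior; linear equality constraints, such as a prescribed volume, are assumed to be eliminated as well.

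The displacement is $u=(u_t,u_\nu)$, where $u_t=(u^1,\dots,u^p)$, $u^i\in\mathbb R^2$, and $u_\nu\in\mathbb R^p$. The normal forces are $\lambda\in\mathbb R^p$, and $y=(u,\lambda)$ is the state. The stiffness matrix $A(\alpha)$, the load $L(\alpha)$, the gap $g(\alpha)$, and the objective $J(\alpha,y)$ are of class $C^2$. The matrix $A(\alpha)$ is symmetric, with spectrum in $[\gamma,\Gamma]$, $\gamma>0$.

With each node we associate a compact convex set $D_i$ such that
$$(1-\eta_D)\mathbb B\subset D_i\subset\mathbb B,\qquad 0\le\eta_D\le\tfrac12,$$
and we denote its support function by $h_i$. The state problem reads
$$
\left.\begin{aligned}
&A(\alpha)u=L(\alpha)+(-\tau,\lambda),\\
&\tau^i=\mathcal F\lambda_iq^i,\quad q^i\in\partial h_i(u^i),\quad i=1,\dots,p,\\
&0\le\lambda\perp u_\nu+g(\alpha)\ge0 .
\end{aligned}\right\}\tag{2.1}
$$
The choice $D_i=\mathbb B$ gives the Coulomb law, and polygons $D_i$ give pyramids. We suppose that the coefficient of friction $\mathcal F>0$ satisfies
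$$\kappa:=\mathcal F\sqrt{\Gamma/\gamma}<1.\tag{2.2}$$
This is implied by the bound $\mathcal F<\gamma/\Gamma$ which corresponds to [2, Theorem 3.8].

**PROPOSITION 2.1.** *Problem (2.1) has a unique solution $(u,\lambda,\tau)$. It is bounded and Lipschitz on $\mathcal U$, uniformly with respect to the sets $D_i$. It differs from the solution with $D_i=\mathbb B$ by at most $C\sqrt{\eta_D}$.*

*Proof.* Multiplying the first equation by $u-(0,-g)$ gives $\langle Au-L,u-(0,-g)\rangle\le0$. This bounds $u$, and hence $\lambda$ and $\tau$. The same bound holds if $\mathcal F\lambda_i$ is replaced by a given nonnegative slip bound, in which case (2.1) is a strictly convex minimization problem. Existence then follows from Brouwer's theorem, as in [2, Proposition 3.7].

Consider a second solution with data $\tilde\alpha,\tilde D_i$. Denote differences by $\Delta$, and let $\eta$ be the largest Hausdorff distance between $D_i$ and $\tilde D_i$. We have $A(\alpha)\Delta u=(-\Delta\tau,\Delta\lambda)+O(|\Delta\alpha|)$, so that
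$$|\Delta\lambda|\le\sqrt\Gamma\,\|\Delta u\|_A+C|\Delta\alpha|.$$
Complementarity gives $\langle\Delta\lambda,\Delta u_\nu\rangle\le C|\Delta\lambda||\Delta\alpha|$. Further,
$$\langle\Delta q^i,\Delta u^i\rangle\ge(h_i-\tilde h_i)(u^i)+(\tilde h_i-h_i)(\tilde u^i)\ge-C\eta,$$
whence $\langle\Delta\tau,\Delta u_t\rangle\ge-\mathcal F|\Delta\lambda||\Delta u|-C\eta$. Altogether,
$$(1-\kappa)\|\Delta u\|_A^2\le C\big(|\Delta\alpha|\,\|\Delta u\|_A+|\Delta\alpha|^2+\eta\big),$$
and all assertions follow. ∎

We denote by $S(\alpha)=y$ the control-to-state mapping for $D_i=\mathbb B$ and put $\Theta(\alpha)=J(\alpha,S(\alpha))$. The symbols $S_N$ and $\Theta_N$ refer to the regular polygons
$$D_i=\operatorname{conv}\{e(\varepsilon(k+\omega_i))\mid k\in\mathbb Z\},\qquad\varepsilon:=2\pi/N,$$
whose orientations are given by a fixed vector $\omega\in[0,1)^p$. Here $\eta_D=1-\cos(\varepsilon/2)$, and so
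$$|S_N-S|+|\Theta_N-\Theta|\le C/N\quad\text{on }\mathcal U.\tag{2.3}$$

**DEFINITION 2.2.** *A design $\alpha\in\operatorname{int}\mathcal U$ is* regular *if, for the Coulomb law, each node is* open *($(u_\nu+g)_i>0$),* sticking *($|\tau^i|<\mathcal F\lambda_i$), or* sliding *($\lambda_i>0$, $u^i\neq0$).*

These are the stable cases $L$, $M_3^+$, and $M_1$ of [2, Table 4.1]. The regular designs form an open set on which the status of each node is locally constant.

## 3. Expansion of the state mapping.

In this section we show that, to first order, a pyramid acts by slightly turning the friction forces, and we determine the angles.

From now on $V$ is a closed ball of regular designs, $\Sigma$ is the set of its sliding nodes, and $s=|\Sigma|\ge1$. Vectors indexed by $\Sigma$, including the relevant part of $\omega$, are regarded as elements of $\mathbb R^s$. All estimates are uniform in $\omega$ and hold on a slightly larger ball. For $i\in\Sigma$ we write $u^i=r_ie(\theta_i)$, with $\theta_i$ continuous on $V$. Using the Coulomb solution, we put
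$$m_i=\mathcal F\lambda_ir_i,\qquad\|x\|_m^2=\sum_{i\in\Sigma}m_ix_i^2 .$$

Consider the following *auxiliary problem* with parameters $\delta,\sigma\in\mathbb R^s$. It consists of the first equation of (2.1) together with

- $\tau^i=0$, $\lambda_i=0$ at the open nodes;
- $u^i=0$, $(u_\nu+g)_i=0$ at the sticking nodes;
- $(u_\nu+g)_i=0$ and the following relations at the sliding nodes:

$$u^i=r_ie(\theta_i),\qquad\tau^i=\mathcal F\lambda_i(1+\sigma_i)e(\varphi_i),\qquad\varphi_i=\theta_i+\delta_i .\tag{3.1}$$

This is a $C^2$ system of $3p$ equations in $3p$ unknowns. For $\delta=\sigma=0$ it is solved by $S(\alpha)$.

Let us linearize it there, keeping $\alpha$ and $\sigma$ fixed. With primes denoting increments, $Au'=(-\tau',\lambda')$, and for $i\in\Sigma$
$$(u^i)'=r_i'e(\theta_i)+r_i\theta_i'e^\perp(\theta_i),\qquad(\tau^i)'=\mathcal F\lambda_i'e(\theta_i)+\mathcal F\lambda_i\varphi_i'e^\perp(\theta_i).$$
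Multiplication by $u'$ yields
$$\mathcal Q(y'):=\|u'\|_A^2+\mathcal F\sum_{i\in\Sigma}\lambda_i'r_i'=-\sum_{i\in\Sigma}m_i\theta_i'\varphi_i' .\tag{3.2}$$
Since $|\lambda'|\le|Au'|\le\sqrt\Gamma\|u'\|_A$, we have
$$(1-\kappa)\|u'\|_A^2\le\mathcal Q(y')\le(1+\kappa)\|u'\|_A^2 .\tag{3.3}$$

If $\delta'=0$, the right-hand side of (3.2) is nonpositive, so all increments vanish. By the implicit function theorem, the auxiliary problem has for small $\delta,\sigma$ a locally unique $C^2$ solution $Y(\alpha,\delta,\sigma)$, with slip angles $\vartheta(\alpha,\delta,\sigma)$. In particular, $S$, $\Theta$, and the Coulomb slip angles $\theta(\alpha)=\vartheta(\alpha,0,0)$ are $C^2$ on $V$.

The following quantities, evaluated at $(\alpha,0,0)$, describe everything that follows:
$$G=\nabla_\alpha\vartheta\in\mathbb R^{s\times d},\qquad K=-\nabla_\delta\vartheta\in\mathbb R^{s\times s},\qquad B=\nabla_\delta Y,\qquad b=B^T\nabla_yJ .\tag{3.4}$$
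Thus $G$ tells how the design turns the slips. The entry $K_{ij}$ tells how far the slip at node $i$ turns back when the friction force at node $j$ is misaligned, and $b_j$ is the effect of this misalignment on the cost.

**LEMMA 3.1.** *$B$ is injective, and $T:=E-2K$ satisfies $\max_V\|T\|_m<1$.*

*Proof.* If $u'=0$, then $\tau'=0$, $\lambda'=0$, and $\theta'=\varphi'=0$, so $\delta'=0$. Hence $\delta'\neq0$ implies $\sum m_i\theta_i'\varphi_i'<0$, by (3.2) and (3.3). As $\theta'=-\frac12(\delta'-T\delta')$ and $\varphi'=\frac12(\delta'+T\delta')$, this means that $\|T\delta'\|_m<\|\delta'\|_m$. Compactness of $V$ completes the proof. ∎

Let now $\eta_D$ be small. By Proposition 2.1 the nodes keep their status. At a sliding node write $q^i=(1+\sigma_i)e(\theta_i+\delta_i)$. From $|q^i|\le1$ and $\langle q^i,u^i\rangle\ge(1-\eta_D)r_i$ we obtain $|\sigma_i|\le\eta_D$ and $|\delta_i|\le C\sqrt{\eta_D}$. So the solution of (2.1) equals $Y(\alpha,\delta,\sigma)$. Conversely, if $\delta,\sigma$ are small and $Y(\alpha,\delta,\sigma)$ obeys the friction law at the nodes of $\Sigma$, then it solves (2.1).

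For a regular polygon, the admissible pairs $(\theta_i,\varphi_i)$ form a staircase. We parameterize it by
$$t_i=(\theta_i+\varphi_i)/\varepsilon-2\omega_i .$$
There are three cases.

- The node is *free* if $t_i\in(-\frac12,\frac12)+2\mathbb Z$. Then $q^i$ is a vertex, $\varphi_i$ is constant, and $\theta_i$ moves with speed $\varepsilon$.
- The node is *locked* if $t_i\in(\frac12,\frac32)+2\mathbb Z$. Then $q^i$ is interior to an edge, $\theta_i$ is constant, and $\varphi_i$ moves with speed $\varepsilon$.
- The node is *switching* if $t_i\in\frac12+\mathbb Z$.

The friction law is equivalent to $\delta_i=\varepsilon\chi(t_i)$, $\sigma_i=\sigma_\varepsilon(t_i)$, where $\chi$ and $\sigma_\varepsilon$ are 2-periodic and
$$
\begin{aligned}
\chi(t)&=-t,&\sigma_\varepsilon(t)&=0&&\text{on }[-\tfrac12,\tfrac12],\\
\chi(t)&=t-1,&\sigma_\varepsilon(t)&=\frac{\cos(\varepsilon/2)}{\cos(\varepsilon\chi(t))}-1&&\text{on }[\tfrac12,\tfrac32].
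\end{aligned}
$$
Both $\sigma_\varepsilon$ and its Lipschitz constant are $O(\varepsilon^2)$. Consequently, for large $N$ the vector $t=t_N(\alpha)$ belonging to $S_N(\alpha)$ is the unique solution of
$$\varepsilon^{-1}\vartheta\big(\alpha,\varepsilon\chi(t),\sigma_\varepsilon(t)\big)-\omega-\tfrac12\big(t-\chi(t)\big)=0 .\tag{3.5}$$

We compare (3.5) with the *cell problem*
$$t-T(\alpha)\chi(t)=2z,\qquad z\in\mathbb R^s .\tag{3.6}$$
By Lemma 3.1 and the contraction principle, (3.6) has a unique solution $t(\alpha,z)$. It is Lipschitz in $(\alpha,z)$, and $t(\alpha,z+k)=t(\alpha,z)+2k$ for $k\in\mathbb Z^s$. The functions
$$w(\alpha,z)=\chi(t(\alpha,z)),\qquad\psi(\alpha,z)=\langle b(\alpha),w(\alpha,z)\rangle$$
are therefore Lipschitz on $V\times\mathbb T^s$. Put $z_N(\alpha)=\theta(\alpha)/\varepsilon-\omega$.

**PROPOSITION 3.2.** *Uniformly on $V$, one has $t_N(\alpha)=t(\alpha,z_N(\alpha))+O(\varepsilon)$ and*
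$$
\begin{aligned}
S_N(\alpha)&=S(\alpha)+\varepsilon B(\alpha)w(\alpha,z_N(\alpha))+O(\varepsilon^2),\\
\Theta_N(\alpha)&=\Theta(\alpha)+\varepsilon\psi(\alpha,z_N(\alpha))+O(\varepsilon^2).
\end{aligned}\tag{3.7}
$$

*Proof.* Taylor's formula turns (3.5) into $t_N-T\chi(t_N)=2z_N+O(\varepsilon)$. This gives the first assertion. The others follow by expanding $S_N=Y(\alpha,\varepsilon\chi(t_N),\sigma_\varepsilon(t_N))$ and $J$. ∎

The function $\psi(\alpha,\cdot)$ turns out to have a single sharp minimum on the torus. Define
$$\beta=\min_{i\in\Sigma}\frac{|b_i|}{\sqrt{m_i}},\qquad z^*=\tfrac12(E-K)\operatorname{sign}b .$$

**LEMMA 3.3.** *If $\beta(\alpha)>0$, then for all $z$*
$$\beta\operatorname{dist}_m(z-z^*,\mathbb Z^s)\le\psi(\alpha,z)+\tfrac12\|b\|_1\le C\operatorname{dist}(z-z^*,\mathbb Z^s),$$
*where $\operatorname{dist}_m$ is the distance in the norm $\|\cdot\|_m$.*

*Proof.* The point $t^*=\frac12\operatorname{sign}b$ solves (3.6) for $z=z^*$, and $\chi(t^*)=-t^*$. So $\psi(\alpha,z^*)=-\frac12\|b\|_1$, and the upper bound follows from Lipschitz continuity. For the lower bound we may assume, by periodicity, that $t=t(\alpha,z)$ satisfies $|t_i-t_i^*|\le1$ for all $i$. Then
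$$\psi(\alpha,z)+\tfrac12\|b\|_1=\sum_i|b_i||t_i-t_i^*|\ge\beta\|t-t^*\|_m .$$
Finally, (3.6) and Lemma 3.1 give $\|z-z^*\|_m\le\|t-t^*\|_m$. ∎

We call $V$ *nonresonant* if, for each $k\in\mathbb Z^s\setminus\{0\}$, one has $G(\alpha)^Tk\ne0$ for a.e. $\alpha\in V$.

**LEMMA 3.4.** *If $V$ is nonresonant and $f$ is continuous on $V\times\mathbb T^s$, then*
$$\int_Vf(\alpha,z_N(\alpha))\,d\alpha\to\int_V\int_{\mathbb T^s}f(\alpha,z)\,dz\,d\alpha .$$

*Proof.* By density it suffices to take $f=f_0(\alpha)\exp(2\pi\mathrm i\langle k,z\rangle)$ with $k\neq0$. The gradient of the $C^1$ function $\langle k,\theta\rangle$ is nonzero a.e., so the image of the measure $f_0\,d\alpha$ under this function is absolutely continuous. The Riemann–Lebesgue lemma gives the limit $0$. ∎

## 4. Sensitivity analysis.

We begin with a result which requires neither regular polygons nor nonresonance. In this section a prime denotes the derivative with respect to $\alpha$ in a fixed direction $\xi\in\mathbb R^d$.

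**THEOREM 4.1.** *Let $u_n$ be the displacements for any sequence of choices of polygons $D_i$ with $\eta_D\to0$, and let $u$ be the displacement for the Coulomb law. Put $\mathcal C=\int_V\|G\xi\|_m^2\,d\alpha$. Then*
$$\frac{\mathcal C}{1+\kappa}\le\liminf_{n\to\infty}\int_V\|u_n'-u'\|_A^2\,d\alpha\le\limsup_{n\to\infty}\int_V\|u_n'-u'\|_A^2\,d\alpha\le\frac{\mathcal C}{1-\kappa}.$$
*In particular, $\nabla u_n\to\nabla u$ in $L^2(V)$ if and only if all slip directions are constant on $V$.*

*Proof.* By Proposition 2.1, the functions $\theta_n,\varphi_n,\delta_n,\sigma_n$ associated with $u_n$ are uniformly Lipschitz on $V$. Both $\theta_n$ and $\varphi_n$ converge uniformly to $\theta$. Hence $\theta_n'$ and $\varphi_n'$ converge weakly in $L^2(V)$ to $\theta'=G\xi$.

Fix $i\in\Sigma$. Almost everywhere on the set where $q^i$ is a vertex, $\varphi_{n,i}'=\sigma_{n,i}'=0$. Where $q^i$ is interior to an edge, $\theta_{n,i}$ and $(1+\sigma_{n,i})\cos\delta_{n,i}$ are locally constant. Thus, a.e. in $V$,
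$$\theta_{n,i}'\varphi_{n,i}'=0,\qquad\sigma_{n,i}'=O(\sqrt{\eta_D}).$$
The chain rule applied to $y_n=Y(\alpha,\delta_n,\sigma_n)$ now gives, with errors $O(\sqrt{\eta_D})$,
$$y_n'-y'\approx B\delta_n',\qquad\theta_n'-G\xi\approx-K\delta_n',\qquad\varphi_n'-G\xi\approx(E-K)\delta_n' .\tag{4.1}$$
By (3.2),
$$
\begin{aligned}
\mathcal Q(B\delta_n')&=-\sum_im_i(\theta_{n,i}'-\theta_i')(\varphi_{n,i}'-\theta_i')+o(1)\\
&=\sum_im_i\theta_i'(\theta_{n,i}'+\varphi_{n,i}'-\theta_i')+o(1).
\end{aligned}
$$
The integral of the last sum tends to $\mathcal C$ by weak convergence. It remains to apply (3.3) and (4.1). ∎

The integrand of $\mathcal C$ equals $\sum_{i\in\Sigma}\langle C_i(u^i)',(u^i)'\rangle$, where $C_i$ is the curvature matrix of the cone which appears in [2, Proposition 4.4]. A pyramid has no such term, and the corresponding energy reappears as oscillation of the derivative.

For regular polygons this oscillation has an explicit law. Let $I_N(\alpha)\subset\Sigma$ be the set of locked nodes. For $I\subset\Sigma$ put
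$$R_I=K-E_{\Sigma\setminus I},\qquad P_I=(-1)^{s-|I|}\det R_I .$$

**THEOREM 4.2.** (i) *All $P_I$ are positive, and*
$$\sum_IP_I=1,\qquad\sum_{I\supset I_0}P_I=\det(K_{ij})_{i,j\in I_0}\quad(I_0\subset\Sigma),\qquad\sum_IP_IR_I^{-1}=0 .$$

(ii) *For a.e. $\alpha\in V$, with $I=I_N(\alpha)$,*
$$\nabla S_N=\nabla S+BR_I^{-1}G+O(\varepsilon),\qquad\nabla\Theta_N=\nabla\Theta+G^TR_I^{-T}b+O(\varepsilon).$$

(iii) *If $V$ is nonresonant, then for each $I$ and each continuous $f$*
$$\int_{\{\alpha\in V\mid I_N(\alpha)=I\}}f\,d\alpha\to\int_VfP_I\,d\alpha .$$

*Proof.* (i) Put $Z_I=E_I-E_{\Sigma\setminus I}$. Modulo $2\mathbb Z^s$, the points $t$ with locked set $I$ and no switching node form an open unit cube. On this cube $\nabla\chi=Z_I$, and the mapping $t\mapsto z$ defined by (3.6) has the Jacobian
$$\tfrac12(E-TZ_I)=R_IZ_I .\tag{4.2}$$
Its determinant is $P_I$, and it is positive because $\|TZ_I\|_m<1$.

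The mapping $t\mapsto z$ induces a homeomorphism of $\mathbb R^s/2\mathbb Z^s$ onto $\mathbb T^s$. Up to a null set, the torus is therefore tiled by $2^s$ parallelepipeds of volumes $P_I$. On the $I$th tile, $\nabla_zw=Z_I(R_IZ_I)^{-1}=R_I^{-1}$. As $w$ is periodic and Lipschitz, the integral of $\nabla_zw$ over $\mathbb T^s$ vanishes. This proves the first and third identities.

The $j$th column of $R_IZ_I$ is that of $K$ if $j\in I$, and that of $E-K$ otherwise. The second identity follows from the multilinearity of the determinant.

(ii) Almost everywhere, $\theta_{N,i}'=0$ for $i\in I$ and $\varphi_{N,i}'=0$ for $i\notin I$. By (4.1), this says that $R_I\delta_N'=G\xi+O(\varepsilon)$. Insert the solution into the first relation of (4.1).

(iii) The set of $(\alpha,z)$ for which $t(\alpha,z)$ has a switching node is closed and null. Hence the indicator of the $I$th cube can be enclosed between continuous periodic functions of $t$ whose integrals with respect to $(\alpha,z)$ are arbitrarily close. Apply Proposition 3.2 and Lemma 3.4 to these functions. ∎

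So the locked nodes of a randomly chosen design form, in the limit, a determinantal point process with kernel $K$. The gradient $\nabla\Theta_N$ is correct on average.

*Remark 4.3.* The individual values of $\nabla\Theta_N$ are not correct. By Lemma 3.3, the directional derivatives of the piecewise affine function $\psi(\alpha,\cdot)$ at $z^*$ along $\pm G\xi$ are at least $\beta\|G\xi\|_m$. Hence there are sets $I^\pm$ with
$$\pm\langle b,R_{I^\pm}^{-1}G\xi\rangle\ge\beta\|G\xi\|_m ,$$
and each has positive probability. On a nonresonant ball where $\beta G\not\equiv0$, the gradients $\nabla\Theta_N$ do not even converge in measure.

## 5. Local and global minimizers.

### 5.1. Local minimizers.

Let $\mathcal T$ be the set of regular designs with $s\ge1$ at which
$$|\langle\nabla\Theta(\alpha),x\rangle|<\beta(\alpha)\|G(\alpha)x\|_m\qquad\forall x\in\mathbb R^d\setminus\{0\}.\tag{5.1}$$
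This set is open and does not depend on $N$. It contains every regular stationary point of $\Theta$ at which $\operatorname{rank}G=d$ and all $b_i\neq0$, whatever the type of this point.

**THEOREM 5.1.** *Let $V\subset\mathcal T$ be nonresonant. Then, for all large $N$, the function $\Theta_N$ has at least $cN^d$ local minimizers in $V$. In particular, every point of $V$ is a limit of local minimizers of $\Theta_N$.*

*Proof.* By compactness, $\beta\|Gx\|_m-|\langle\nabla\Theta,x\rangle|\ge c_0|x|$ on $V$ for some $c_0>0$. Choose $r_0>0$ so small that $\operatorname{dist}_m(Gx,\mathbb Z^s)=\|Gx\|_m$ on $V$ whenever $|x|\le r_0$.

Let $V_0$ be the concentric ball of half the radius, and let $\alpha\in V_0$, $|x|=r_0$. Since $z_N(\alpha+\varepsilon x)=z_N(\alpha)+Gx+O(\varepsilon)$, we obtain from (3.7) and Lemma 3.3 that
$$
\begin{aligned}
\frac{\Theta_N(\alpha+\varepsilon x)-\Theta_N(\alpha)}\varepsilon
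&=\langle\nabla\Theta,x\rangle+\psi(\alpha,z_N(\alpha)+Gx)-\psi(\alpha,z_N(\alpha))+O(\varepsilon)\\
&\ge c_0r_0-C\operatorname{dist}\big(z_N(\alpha)-z^*(\alpha),\mathbb Z^s\big)-C\varepsilon .
\end{aligned}
$$
By Lemma 3.4, for large $N$ the right-hand side is positive on a subset of $V_0$ whose measure is bounded away from zero. Each point of this subset lies within the distance $\varepsilon r_0$ of a local minimizer of $\Theta_N$. At least $c\varepsilon^{-d}$ balls of this radius are needed to cover the subset. The last assertion follows by applying the first to smaller balls. ∎

Next we determine the exact asymptotics. Let $s\ge d$. For $H\subset\Sigma$ with $|H|=d$ and $I\subset\Sigma\setminus H$, let $M_{H,I}$ consist of the columns of $R_I$ with indices outside $H$, and put
$$\Delta_{H,I}=\det[\,G,\ M_{H,I}\,].$$
Consider the following linear system for $(x,\delta')\in\mathbb R^d\times\mathbb R^s$:
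$$\theta'=Gx-K\delta',\quad\varphi'=\theta'+\delta',\qquad\theta_i'=0\ \ (i\in I),\qquad\varphi_i'=0\ \ (i\notin H\cup I).\tag{5.2}$$
The $i$th component of $Gx-R_I\delta'$ is $\theta_i'$ for $i\in I$ and $\varphi_i'$ otherwise. So, if $\Delta_{H,I}\ne0$, the solutions of (5.2) are parameterized bijectively by $(\theta_j',\varphi_j')_{j\in H}$. On these solutions we can write
$$\langle\nabla\Theta,x\rangle+\langle b,\delta'\rangle=\sum_{j\in H}\big(a_j\theta_j'+\hat a_j\varphi_j'\big),\tag{5.3}$$
which defines the numbers $a_j,\hat a_j$, depending on $H$, $I$, and $\alpha$.

We say that $\alpha$ is in *general position* if all $b_i$, all $\Delta_{H,I}$, and all $a_j,\hat a_j$ are nonzero. This is an open condition. At such a design we put
$$\rho(\alpha)=\sum\big\{|\Delta_{H,I}(\alpha)|\ \big|\ (H,I)\text{ is such that }a_j\hat a_j<0\text{ for all }j\in H\big\}.$$

**THEOREM 5.2.** *Let $s\ge d$, and let $V$ be nonresonant and consist of designs in general position. Then the number of local minimizers of $\Theta_N$ in $V$ is*
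$$\Big(\frac N{2\pi}\Big)^d\Big(\int_V\rho(\alpha)\,d\alpha+o(1)\Big).$$
*If $V$ meets $\mathcal T$, then $\rho>0$ on $V$.*

*Proof.* The numbers $\Delta_{H,I},a_j,\hat a_j$ have constant signs and are bounded away from zero on $V$. We first identify the minimizers and then count them.

*Step 1.* Let $\bar\alpha\in V$ have at most $d$ switching nodes. Choose $H$ containing these nodes, with $|H|=d$, and let $I$ be the set of locked nodes outside $H$.

Near $(\bar\alpha,t_N(\bar\alpha))$, equation (3.5) is $C^1$ in $(\alpha,t_{\Sigma\setminus H})$ and Lipschitz in $t_H$. By (4.2), its Jacobian with respect to $(\alpha/\varepsilon,t_{\Sigma\setminus H})$ is $[G,M_{H,I}]+O(\varepsilon)$, up to the signs of columns. For large $N$ it is nonsingular, and we can solve for $(\alpha,t_{\Sigma\setminus H})$ as a Lipschitz function of $t_H$. Since $t_N(\alpha)$ is continuous and is the only solution of (3.5), the variables $t_H$ are local coordinates on the design space near $\bar\alpha$.

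Differentiate (3.5) with respect to $t_j$, $j\in H$, at a point where $j$ is not switching. The derivatives
$$x=\alpha'/\varepsilon,\qquad\delta'=\chi(t)',\qquad\theta'=\tfrac12(t-\chi(t))',\qquad\varphi'=\tfrac12(t+\chi(t))'$$
satisfy (5.2) up to $O(\varepsilon)$. The pair $(\theta_j',\varphi_j')$ equals $(1,0)$ if $j$ is free and $(0,1)$ if $j$ is locked. The pairs for the other indices in $H$ vanish. By (5.3), throughout a neighborhood of $\bar\alpha$,
$$\frac{\partial\Theta_N}{\partial t_j}=\begin{cases}\varepsilon(a_j+O(\varepsilon))&\text{if }j\text{ is free},\\ \varepsilon(\hat a_j+O(\varepsilon))&\text{if }j\text{ is locked}.\end{cases}$$

As $t_j$ increases, the node passes from free to locked where $\chi(t_j)=-\frac12$, and from locked to free where $\chi(t_j)=\frac12$. Consequently, for large $N$, the point $\bar\alpha$ is a local minimizer if and only if all nodes of $H$ are switching and
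$$a_j\hat a_j<0,\qquad\chi(t_j)=\tfrac12\operatorname{sign}a_j\qquad\forall j\in H.\tag{5.4}$$

*Step 2.* Fix $H$, $I$, and values $v_j\in\{\pm\frac12\}$, $j\in H$. The remaining components of $v\in\mathbb R^s$ vary in or near the cube $W=[-\frac12,\frac12]^{\Sigma\setminus H}$. Put $\sigma_i(v)=\cos(\varepsilon/2)/\cos(\varepsilon v_i)-1$ for $i\in I$ and $\sigma_i(v)=0$ otherwise. Define the $C^1$ mapping
$$\Psi_\varepsilon(\alpha,v)=\varepsilon^{-1}\vartheta(\alpha,\varepsilon v,\sigma(v))-\omega+E_{\Sigma\setminus I}v-\tfrac12E_I\mathbf 1 .$$

The condition $\Psi_\varepsilon\in\mathbb Z^s$ says that $\theta_i$ is the angle of an edge normal for $i\in I$, and that $\varphi_i$ is the angle of a vertex for $i\notin I$. Its solutions in $V\times W$ therefore correspond bijectively to the designs in $V$ at which

- the nodes $j\in H$ are switching, with $\chi(t_j)=v_j$;
- the nodes in $I$ are locked or switching;
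- the remaining nodes are free or switching.

A node outside $H$ is switching exactly when $v\in\partial W$. We claim that these solutions number $\varepsilon^{-d}(\int_V|\Delta_{H,I}|\,d\alpha+o(1))$, and that only $o(\varepsilon^{-d})$ of them have $v\in\partial W$.

We have
$$\Psi_\varepsilon=z_N(\alpha)-R_Iv-\tfrac12E_I\mathbf 1+O(\varepsilon),$$
and the Jacobian of $\Psi_\varepsilon$ with respect to $(\alpha/\varepsilon,v_{\Sigma\setminus H})$ is $[G,-M_{H,I}]+O(\varepsilon)$. Thus $\Psi_\varepsilon$ is a local diffeomorphism with uniformly bounded inverse Jacobian in these variables.

Let $n(z;X)$ be the number of solutions of $\Psi_\varepsilon\in z+\mathbb Z^s$ in $X$. If $|z|\le\eta$, with $\eta$ small, each segment $[k,k+z]$ can be lifted uniquely from any preimage of either endpoint. Along the lift, $\alpha$ moves by at most $C\varepsilon\eta$ and $v$ by at most $C\eta$. Let $V^\pm$ and $W^\pm$ arise from $V$ and $W$ by enlarging or shrinking them by twice these amounts. Then
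$$n(z;V^-\times W^-)\le n(0;V\times\operatorname{int}W)\le n(0;V\times W)\le n(z;V^+\times W^+).\tag{5.5}$$

Let $f$ be a continuous probability density on $\mathbb T^s$, supported within the distance $\eta$ of $0$. The area formula and Lemma 3.4 give
$$
\begin{aligned}
\varepsilon^d\int_{\mathbb T^s}f(z)\,n(z;V^\pm\times W^\pm)\,dz
&=\int_{V^\pm\times W^\pm}f(\Psi_\varepsilon)\big(|\Delta_{H,I}|+O(\varepsilon)\big)\\
&\to|W^\pm|\int_V|\Delta_{H,I}|\,d\alpha .
\end{aligned}
$$
Here we used that $f$ is bounded and $|V^+\setminus V^-|\to0$. Integrating (5.5) against $f$, and letting first $N\to\infty$ and then $\eta\to0$, proves the claim. (If $s=d$, the variable $v_{\Sigma\setminus H}$ is absent and $|W^\pm|=1$.)

*Step 3.* By Step 2, only $o(N^d)$ designs have more than $d$ switching nodes. By (5.4), a pair $(H,I)$ contributes to the remaining local minimizers if and only if $a_j\hat a_j<0$ for all $j\in H$, and then for exactly one choice of $v_H$. Summation gives the asserted formula.

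If $V$ meets $\mathcal T$, then Theorem 5.1, applied to a smaller ball, shows that at least one pair contributes. Since the signs are constant, $\rho>0$ on $V$. ∎

### 5.2. Global minimizers.

By (2.3), the global minimizers of $\Theta_N$ accumulate only at those of $\Theta$. Under quadratic growth, (2.3) gives the rate $N^{-1/2}$. The true rate is determined by an arithmetic property of $G$.

Let $s\ge d$ and $\mu:=(s-d)/d$. We call $G\in\mathbb R^{s\times d}$ *Diophantine* if for each $\mu'>\mu$ there is $c>0$ such that
$$|G^Tk|\ge c|k|^{-\mu'}\qquad\forall k\in\mathbb Z^s\setminus\{0\}.$$
Almost every $G$ is Diophantine. Indeed, in a bounded set of matrices, those with $|G^Tk|\le|k|^{-\mu'}$ have measure $O(|k|^{-d(1+\mu')})$. This is summable over $k$, and the Borel–Cantelli lemma applies.

**LEMMA 5.3.** *Let $G$ be Diophantine and $\eta>0$. For all sufficiently large $\Lambda$ and every $z\in\mathbb R^s$ there is $x$ with $|x|\le\Lambda^{\mu+\eta}$ and $\operatorname{dist}(z+Gx,\mathbb Z^s)\le\Lambda^{-1}$.*

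*Proof.* Let $f_1$ and $f_2$ be smooth probability densities supported in the unit balls of $\mathbb R^s$ and $\mathbb R^d$. Put $R=\Lambda^{\mu+\eta}$ and $f(z)=\sum_k\Lambda^sf_1(\Lambda(z-k))$. Expanding $f$ in its Fourier series gives
$$\Big|\int f(z+RGx)f_2(x)\,dx-1\Big|\le\sum_{k\ne0}|\hat f_1(k/\Lambda)|\,|\hat f_2(RG^Tk)| .$$
Choose $\mu'>\mu$ and $\eta'>0$ with $\mu'(1+\eta')+\eta'\le\mu+\eta$. For $0<|k|\le\Lambda^{1+\eta'}$ we have $R|G^Tk|\ge c\Lambda^{\eta'}$, so these terms have sum $o(1)$ by the rapid decay of $\hat f_2$. The other terms have sum $o(1)$ by the rapid decay of $\hat f_1$. Hence the integral is positive for large $\Lambda$, which proves the assertion. ∎

**THEOREM 5.4.** *Let $\alpha^*$ be the unique global minimizer of $\Theta$ on $\mathcal U$. Assume that $\alpha^*$ is regular, $s\ge d$, $\nabla^2\Theta(\alpha^*)$ is positive definite, all $b_i(\alpha^*)\ne0$, and $G(\alpha^*)$ is Diophantine. Let $\alpha_N$ be any global minimizers of $\Theta_N$. Then the following hold.*

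(i) $\displaystyle\min_{\mathcal U}\Theta_N=\Theta(\alpha^*)-\frac\pi N\|b(\alpha^*)\|_1+o(1/N)$.

(ii) *For each $\eta>0$, $\ |\alpha_N-\alpha^*|\le N^{-s/(2s-d)+\eta}$ for all large $N$.*

(iii) *For almost every $\omega$ and each $\eta>0$, $\ |\alpha_N-\alpha^*|\ge N^{-s/(2s-d)-\eta}$ for all $N$ outside a set of natural density zero.*

*Proof.* Let $V$ be a ball centered at $\alpha^*$ on which $\beta>0$ and $\Theta(\alpha)-\Theta(\alpha^*)$ is comparable to $|\alpha-\alpha^*|^2$. By (2.3), $\alpha_N\in V$ for large $N$. Put $G=G(\alpha^*)$, $\zeta_N=z_N(\alpha^*)-z^*(\alpha^*)$, and, for $\alpha=\alpha^*+\varepsilon x\in V$,
$$\mathcal D_N(x)=\operatorname{dist}(\zeta_N+Gx,\mathbb Z^s),\qquad\mathcal E_N(x)=\frac{\Theta_N(\alpha)-\Theta(\alpha^*)}\varepsilon+\frac12\|b(\alpha^*)\|_1 .$$
We have $b(\alpha)=b(\alpha^*)+O(\varepsilon|x|)$ and
$$z_N(\alpha)-z^*(\alpha)=\zeta_N+Gx+O(\varepsilon|x|^2+\varepsilon|x|).$$
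Thus (3.7) and Lemma 3.3 imply
$$c\big(\varepsilon|x|^2+\mathcal D_N(x)\big)-C\varepsilon\le\mathcal E_N(x)\le C\big(\varepsilon|x|^2+\mathcal D_N(x)+\varepsilon\big).\tag{5.6}$$
For the lower bound, one first decreases the constant in front of the nonnegative distance in Lemma 3.3, so that the error $O(\varepsilon|x|^2)$ is absorbed by the quadratic growth of $\Theta$. The terms $O(\varepsilon|x|)$ are absorbed by Young's inequality.

Choose $\Lambda=\varepsilon^{-d/(2s-d)}$. Then
$$\varepsilon=\Lambda^{-1-2\mu},\qquad\varepsilon\Lambda^\mu=\varepsilon^{s/(2s-d)} .$$
Let $0<\eta<\frac14$. The point $x$ furnished by Lemma 5.3 satisfies $\alpha^*+\varepsilon x\in V$ and $\mathcal E_N(x)\le C\Lambda^{-1+2\eta}$. Since $x_N=(\alpha_N-\alpha^*)/\varepsilon$ minimizes $\mathcal E_N$, it follows from (5.6) that
$$|\mathcal E_N(x_N)|+\varepsilon|x_N|^2+\mathcal D_N(x_N)\le C\Lambda^{-1+2\eta},\tag{5.7}$$
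uniformly in $\omega$. The bound on $\mathcal E_N(x_N)$ gives (i). The bound on $\varepsilon|x_N|^2$ gives $|x_N|\le C\Lambda^{\mu+\eta}$, and (ii) follows because $\eta$ is arbitrarily small.

To prove (iii), fix $\eta_1\in(0,\frac12)$ and choose $\eta$ in (5.7) such that $2\eta(s-d)<d\eta_1$. If $|x_N|\le\Lambda^{\mu-\eta_1}$, then $\zeta_N$ lies, modulo $\mathbb Z^s$, within the distance $C\Lambda^{-1+2\eta}$ of the $d$-dimensional disc $\{Gx\mid|x|\le\Lambda^{\mu-\eta_1}\}$. As $\Lambda^{-1+2\eta}\le\Lambda^{\mu-\eta_1}$, this neighborhood has measure at most
$$C\Lambda^{d(\mu-\eta_1)}\Lambda^{-(1-2\eta)(s-d)}=C\Lambda^{-d\eta_1+2\eta(s-d)}\le CN^{-c}.$$

If $\omega$ is uniformly distributed, so is $\zeta_N$ on $\mathbb T^s$. Hence the sum of $1/N$ over all $N$ for which $\zeta_N$ lies in this neighborhood has finite expectation, and it is finite for a.e. $\omega$. By Kronecker's lemma, these $N$ have density zero. It remains to let $\eta_1$ run through a sequence tending to zero. ∎

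## 6. Genericity and an example.

The preceding results rest on several nondegeneracy conditions. To see that they are typical, we replace the load and the objective by
$$L(\alpha)+\ell_0+\ell_1\alpha,\qquad J(\alpha,y)+\langle j_0,\alpha\rangle+\langle j_1,y\rangle,$$
where $\ell_0\in\mathbb R^{3p}$, $\ell_1\in\mathbb R^{3p\times d}$, $j_0\in\mathbb R^d$, and $j_1\in\mathbb R^{4p}$. Condition (2.2) is not affected.

**PROPOSITION 6.1.** *For almost all $(\ell_0,\ell_1,j_0,j_1)$ the following hold.*

(i) *Almost every design is regular. Almost every regular design with $s\ge d$ is in general position and has a Diophantine matrix $G$.*

(ii) *Every regular stationary point of $\Theta$ with $s\ge d$ is in general position and has a Diophantine matrix $G$ and a nonsingular Hessian $\nabla^2\Theta$.*

*Proof.* Fix $\alpha\in\operatorname{int}\mathcal U$ and use $\ell=\ell_0+\ell_1\alpha$ in place of $\ell_0$. The state at $\alpha$ depends only on $\ell$. Conversely, $\ell$ is a linear function of $(u,\tau,\lambda)$ plus a constant, by the first equation of (2.1).

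At each node, the graph of the contact law consists of the three stable strata, which have dimension 3, and of the strata $M_2,M_3^-,M_4$ of [2, Table 4.1], which have dimension at most 2 (with $u_\nu$ determined by the gap). So the loads $\ell$ for which $\alpha$ is not regular lie in finitely many smooth images of manifolds of dimension less than $3p$. They form a null set.

Let $\ell$ be regular, with $s\ge d$. One can turn each pair $(u^i,\tau^i)$, $i\in\Sigma$, independently and then compute the corresponding load. Hence $\nabla_\ell\theta$ is surjective. It follows that $\ell_1\mapsto G$ is an affine surjection onto $\mathbb R^{s\times d}$, while $K$ and $B$ do not depend on $\ell_1$. As $R_I$ is nonsingular, each $\Delta_{H,I}$ is a nonzero polynomial in $G$. Thus, for a.e. $\ell_1$, the matrix $G$ is Diophantine and all $\Delta_{H,I}\ne0$.

Since $B$ is injective, the affine mappings $j_1\mapsto b$ and $(j_0,j_1)\mapsto(\nabla\Theta,b)$ are surjective. The solutions of (5.2) which define $a_j$ and $\hat a_j$ have $\delta_j'=-1$ and $\delta_j'=1$, respectively. So, for any fixed value of $\nabla\Theta$, these coefficients are nonconstant affine functions of $b$. Fubini's theorem now gives (i).

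The same argument, with $\nabla\Theta$ replaced by $0$ in (5.3), gives the following for a.e. $(\ell_0,\ell_1,j_1)$. There is a null set $\mathcal Z$ of designs, independent of $j_0$, such that any regular stationary point with $s\geq d$ outside $\mathcal Z$ is in general position and has a Diophantine $G$.

Let $\Theta_0$ be the cost for $j_0=0$. The stationary points solve $\nabla\Theta_0(\alpha)=-j_0$, and $\nabla\Theta_0$ is $C^1$ on the set of regular designs. The image of $\mathcal Z$ under this mapping is null. So is its set of critical values, by Sard's theorem. This proves (ii). ∎

**COROLLARY 6.2.** *For almost all $(\ell_0,\ell_1,j_0,j_1)$, every regular stationary point of $\Theta$ with $s\ge d$ is the center of a ball $V$ with the following properties. The cost $\Theta$ has no other stationary point in $V$. The local minimizers of $\Theta_N$ become dense in $V$, and their number is asymptotic to $(N/2\pi)^d\int_V\rho\,d\alpha$, with $\rho>0$. If the point is the unique global minimizer of $\Theta$, the conclusions of Theorem 5.4 hold as well.*

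*Proof.* By Proposition 6.1(ii), the point is an isolated stationary point, belongs to $\mathcal T$, and is in general position. The last two properties hold on a small ball, which is nonresonant by Proposition 6.1(i). Apply Theorems 5.1, 5.2, and 5.4. ∎

*Example 6.3.* The mechanism can be seen with a single node. Let $p=d=1$, $\mathcal U=[-2,2]$, $A=E$, $g=0$, $\mathcal F<1$, and
$$L(\alpha)=(2e(\alpha),-1/\mathcal F),\qquad J(\alpha,y)=\tfrac12\alpha^2+\langle u^1,e^\perp(\alpha)\rangle .$$
Then $\mathcal F\lambda=1$, and $\tau^1$ is the projection of $2e(\alpha)$ onto $D_1$. For the disc, $u^1=e(\alpha)$ and $\Theta(\alpha)=\frac12\alpha^2$. One finds
$$G=1,\qquad K=\tfrac12,\qquad b=-\tfrac12,\qquad a_1=\tfrac12(\alpha+1),\qquad\hat a_1=\tfrac12(\alpha-1).$$
So $\rho=1$ for $|\alpha|<1$ and $\rho=0$ for $|\alpha|>1$.

This can be verified directly. The slope of $\Theta_N(\alpha)=\frac12\alpha^2-\langle\tau^1,e^\perp(\alpha)\rangle$ is $\alpha+1+O(1/N)$ while $\tau^1$ is a vertex, and $\alpha-1+O(1/N)$ while it moves along an edge. Although $\Theta$ is strictly convex, $\Theta_N$ has $N/\pi+O(1)$ local minimizers in the interior of $\mathcal U$, spread uniformly over $(-1,1)$.

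*Remark 6.4.* Let us state the limits of the analysis. The limit $N\to\infty$ is taken on a fixed mesh. Stationary points which lie on $\partial\mathcal U$ or are not regular are not covered, and such points can persist under perturbations. If a tracking objective attains its target exactly, then $b=0$ at that design, and section 5 does not apply there.

By (2.3), the oscillations of the cost have amplitude $O(1/N)$. They matter for methods which rely on derivatives or on local stationarity tests, as bundle methods do.

*Remark 6.5.* A pyramid can still be used to compute the state. On $V$, the gradient $\nabla\Theta(\alpha)$ is obtained from the linearized auxiliary problem, whose coefficients are locally Lipschitz functions of the state. Evaluating these coefficients at $S_N(\alpha)$ instead of $S(\alpha)$ gives $\nabla\Theta(\alpha)+O(1/N)$, by (2.3). The adjoint system of the Lorentz cone derived in [2] thus supplies a consistent gradient even from a pyramidal state, whereas the exact gradient of the pyramidal problem is in general inconsistent.
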